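# Cascading Bandits: A Short Proof of the Regret Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading bandit, an agent lists $K$ of $L$ items and a user clicks on the first one that attracts them. Kveton, Szepesvári, Wen, and Ashkan (2015) proved gap-dependent regret bounds for two algorithms in this problem, CascadeUCB1 and CascadeKL-UCB. Their proof matches recommended items with optimal items, counts the occurrences of each pair, and removes a factor of $K$ by a linear program and two peeling lemmas. We prove both bounds without these steps. Each observation of a suboptimal item pays a price that depends only on that item's own upper confidence bound, and one deterministic inequality shows that these prices cover the regret whenever the optimal items are not underestimated. The two bounds then reduce to summing $1/\sqrt{s}$ and $1/s$. No constant is lost.

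## 1. Introduction

*Cascading bandits* (Kveton et al., 2015) model a search engine that learns to rank from clicks. The problem is harder to analyze than a multi-armed bandit for three reasons. The reward is non-linear, a recommended item may go unobserved, and the cost of a suboptimal item depends on which optimal item it displaces.

The original analysis keeps track of the displaced item. In this paper, we show that this is unnecessary. A suboptimal item can displace an optimistically estimated item only if its own upper confidence bound (UCB) reaches the mean of that item. We therefore charge it the largest gap that its UCB reaches, which we call its *price*. The price does not involve the samples of any other item, so the analysis splits into $L$ questions, each about one sequence of coin flips.

We make two contributions. First, we prove a regret decomposition in terms of prices. Second, we derive from it both main theorems of Kveton et al. (2015), their Theorems 2 and 3, for the same algorithms and under the same assumptions. The only outside results that we use are the inequalities of Hoeffding and Ville.

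Sections 2 and 3 define the model and the algorithms. Section 4 contains the decomposition and the bounds. Section 5 attributes the ideas that we borrow, and Section 6 concludes.

## 2. Background

In the *cascade model* (Craswell et al., 2008), each item $a \in \{1,\dots,L\}$ has an *attraction probability* $w_a \in [0,1]$, and the items attract the user independently. The user reads a list from the top and stops with a click at the first attractive item. We call the items that were read *observed*. The probability that nothing in a set or list $A$ attracts the user is
$$Q(A) = \prod_{a \in A} (1 - w_a).$$

## 3. Cascading Bandits

We recall the problem and the algorithms of Kveton et al. (2015). Boldface marks random variables.

### 3.1. Setting

Let $K < L$ and number the items so that $w_1 \ge \dots \ge w_L$. As in the original paper, the optimal set $A^* = \{1,\dots,K\}$ is assumed to be unique, so that $w_K > w_{K+1}$. Throughout, $j \le K$ is an *optimal* item, $i > K$ is a *suboptimal* item, and $\Delta_{i,j} = w_j - w_i$ is their *gap*.

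At time $t$, the agent recommends a list $\mathbf A_t$ of $K$ distinct items and earns one if the user clicks. Its *regret* is
$$R(n) = \sum_{t=1}^n \mathbb E\big[Q(\mathbf A_t) - Q(A^*)\big].$$

We generate the feedback in the usual way. Each item $a$ has its own independent sequence of i.i.d. Bernoulli$(w_a)$ samples, and each observation of $a$ reveals the next sample. The average of the first $s$ samples is $\hat{\mathbf w}_s(a)$. The number of samples revealed by the end of time $t$ is $\mathbf T_t(a)$.

### 3.2. Algorithms

Both algorithms recommend $K$ items with the largest UCBs
$$\mathbf U_t(a) = \mathbf U_{t,\mathbf T_{t-1}(a)}(a).$$
The order of the list and the breaking of ties are arbitrary. CascadeUCB1 uses
$$\mathbf U_{t,s}(a) = \hat{\mathbf w}_s(a) + c_{t-1,s}, \qquad c_{t,s} = \sqrt{1.5 \log(t)/s}.$$
CascadeKL-UCB uses
$$\mathbf U_{t,s}(a) = \max\{q \in [\hat{\mathbf w}_s(a), 1] : s\, d(\hat{\mathbf w}_s(a), q) \le h_t\}, \qquad h_t = \log t + 3\log\log t,$$
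where $d(p,q) = p\log\frac pq + (1-p)\log\frac{1-p}{1-q}$ is the Bernoulli KL divergence.

### 3.3. Initialization

The agent starts with one sample of every item, so $1 \le \mathbf T_{t-1}(a) \le t$. The above formulas do not define a UCB in the first step of CascadeUCB1 or in the first two steps of CascadeKL-UCB. We set $c_{0,s} = 0$ and, following Cappé et al. (2013), $h_1 = h_2 = h_3$. In both algorithms, $\mathbf U_{t,s}(a)$ is then nondecreasing in $t$.

## 4. Analysis

We decompose the regret in Section 4.1, state the two bounds in Section 4.2, and compare the proofs in Section 4.3.

### 4.1. Regret Decomposition

The *price* of suboptimal item $i$ at UCB value $u$ is
$$g_i(u) = \max_{j \le K}\ \Delta_{i,j}\, \mathbb 1\{w_j \le u\}.$$
It is nondecreasing in $u$, and $0 \le g_i(u) \le 1 - w_i$. Our key lemma is deterministic.

**Lemma 1.** *Let $U \in \mathbb R^L$ and let $A$ consist of $K$ items with the largest values of $U$. Then*
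$$Q(A) - Q(A^*) \le \sum_{j \le K} w_j\, \mathbb 1\{U(j) < w_j\} + \sum_{i \in A \setminus A^*} Q(A \setminus \{i\})\, g_i(U(i)).$$

*Proof.* Let $B = \{j \le K : U(j) \ge w_j\}$, $S = A \setminus A^*$, and $g_i = g_i(U(i))$. By the union bound, $Q(B) - Q(A^*)$ is at most the first sum.

For every $j \in B \setminus A$ and every $i \in S$, we have $w_j \le U(j) \le U(i)$, and therefore $1 - w_j \ge 1 - w_i - g_i$. Since $|B \setminus A| \le |A^* \setminus A| = |S|$ and all factors lie in $[0,1]$, it follows that $Q(B \setminus A) \ge \prod_{i \in S}(1 - w_i - g_i)$. Hence
$$Q(B) \ge Q(A \cap A^*) \prod_{i \in S} (1 - w_i - g_i) = Q(A) \prod_{i \in S}\Big(1 - \frac{g_i}{1 - w_i}\Big) \ge Q(A) - \sum_{i \in S} Q(A \setminus \{i\})\, g_i .$$
Here we used $w_i < w_K \le 1$, and $\prod_i (1 - x_i) \ge 1 - \sum_i x_i$ for $x_i \in [0,1]$. So $Q(A) - Q(B)$ is at most the second sum. ∎

Let $F_j(n) = \sum_{t=1}^n P(\mathbf U_t(j) < w_j)$ be the expected number of times that item $j$ is *underestimated*.

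**Theorem 1.** *For both algorithms,*
$$R(n) \le \sum_{j \le K} w_j F_j(n) + \sum_{i > K} \sum_{s=1}^n \mathbb E\big[g_i(\mathbf U_{n,s}(i))\big].$$

*Proof.* A listed item is observed whenever no other listed item attracts the user. So, given the past and $\mathbf A_t$, item $i \in \mathbf A_t$ is observed with probability at least $Q(\mathbf A_t \setminus \{i\})$. Since the past determines $\mathbf U_t$, Lemma 1 yields
$$R(n) \le \sum_{j \le K} w_j F_j(n) + \sum_{i > K} \mathbb E\Big[\sum_{t=1}^n \mathbb 1\{i \text{ is observed at time } t\}\, g_i(\mathbf U_t(i))\Big].$$
At the times when $i$ is observed, the counter $s = \mathbf T_{t-1}(i)$ takes distinct values in $\{1,\dots,n\}$, and $g_i(\mathbf U_{t,s}(i)) \le g_i(\mathbf U_{n,s}(i))$ by monotonicity. ∎

### 4.2. Upper Bounds

**Theorem 2.** *For all $n \ge 1$, CascadeUCB1 satisfies*
$$R(n) \le \sum_{i > K} \frac{12}{\Delta_{i,K}} \log n + L + 2K.$$

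*Proof.* See Appendix A.1 for the details. With high probability, the price after $s$ samples is at most $\sqrt{6\log(n)/s}$, and it vanishes once this quantity is below $\Delta_{i,K}$. We sum over $s$. ∎

Since $L + 2K \le 3L < \frac{\pi^2}{3}L$, this implies Theorem 2 of Kveton et al. (2015).

The second bound involves the constants of Garivier and Cappé (2011, Lemma 8). For $\varepsilon > 0$, let $r_{i,j} \in (w_i, w_j)$ solve $d(r_{i,j}, w_j) = d(w_i, w_j)/(1+\varepsilon)$. The constants depend on the pair of items, and we take the worst pair:
$$C_2(\varepsilon) = \max_{i,j} \frac{1}{1 - e^{-d(r_{i,j}, w_i)}}, \qquad \beta(\varepsilon) = \min_{i,j} \frac{d(r_{i,j}, w_i)}{d(r_{i,j}, w_j)}.$$
If $w_j = 1$, any $r_{i,j} \in (w_i, 1)$ may be used. If $w_i = 0$, the last ratio is read as $\infty$.

**Theorem 3.** *For all $\varepsilon > 0$ and $n \ge 3$, CascadeKL-UCB satisfies*
$$R(n) \le \sum_{i > K} \frac{(1+\varepsilon)\Delta_{i,K}\big(1 + \log(\Delta_{i,1}/\Delta_{i,K})\big)}{d(w_i, w_K)}\, h_n + K(L-K)\frac{C_2(\varepsilon)}{n^{\beta(\varepsilon)}} + 7K\log\log n.$$

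*Proof.* See Appendix A.2 for the details. Unless the sample average is unusually high, the convexity of $d$ makes the price decay like $1/s$ until it vanishes. We again sum over $s$. ∎

Since $\Delta_{i,1} \le 1$, this implies Theorem 3 of Kveton et al. (2015). The condition $n \ge 3$ only says that $\log\log n$ is positive.

### 4.3. Discussion

The original proof has five structural steps:

1. an identity for the difference of two products, proved by induction;
2. a history-dependent permutation of the optimal items, with an event for each pair of items;
3. a linear program over the numbers of these events;
4. a peeling lemma for CascadeUCB1, taken from Kveton et al. (2014);
5. a second peeling lemma for CascadeKL-UCB.

Lemma 1 replaces the first two steps. The other three remove the factor of $K$ that arises from counting pairs separately. We charge each observation once, so this factor does not arise in the leading term, and one elementary integral per algorithm suffices. The concentration arguments are the standard ones for a single arm in both proofs.

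The logarithm of the gaps in Theorem 3 vanishes when all optimal items are equally attractive. This covers the instances on which Kveton et al. (2015) prove their lower bound and ask whether the factor $\log(1/\Delta)$ is needed. This refinement is not specific to our method. It also follows from the proof of their Lemma 2, if the integral there is stopped at the largest gap.

## 5. Related Work

The closest work is Kveton et al. (2015), whose matching and peeling arguments come from matroid bandits (Kveton et al., 2014). We keep two of their ideas. One is to charge regret only to observed suboptimal items. The other is to compare KL divergences at different gaps by convexity. Their analysis has been reused for multiple clicks (Katariya et al., 2016) and for gap-free bounds (Vial et al., 2022). We are not aware of an earlier proof of the two bounds that avoids the matching.

Wang and Chen (2017) study semi-bandits with probabilistically triggered arms. They show that the sensitivity of the cascade reward to an item is at most the probability of observing that item. The last inequality in the proof of Lemma 1 plays the same role. Summing confidence radii over the observations of an arm, up to a cutoff, is a standard device that also appears in their work. Their theorem is more general than ours, but it is stated in terms of gaps between lists and has an extra factor of $K$, so it does not give Theorem 2.

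Our treatment of a single item follows Auer et al. (2002) for CascadeUCB1 and Garivier and Cappé (2011) for CascadeKL-UCB. In particular, the passage from times to sample counts in Theorem 1, the geometric series in Appendix A.2, and the blocks in the proof of Lemma 3 are from Lemma 7, Lemma 8, and Theorem 10 of the latter paper.

## 6. Conclusions

Both regret upper bounds for cascading bandits follow from one inequality, which prices a suboptimal item by its own UCB. The resulting decomposition uses only that the agent lists the $K$ largest UCBs and that a UCB does not decrease between observations. It therefore applies to any other confidence bound with this property.

## A. Proofs of Main Theorems

### A.1. Proof of Theorem 2

By the inequality of Hoeffding (1963), each of the events $\hat{\mathbf w}_s(a) > w_a + c_{t,s}$ and $\hat{\mathbf w}_s(a) < w_a - c_{t,s}$ has probability at most $\exp(-2sc_{t,s}^2) = t^{-3}$. A union bound over $s \le t$ gives
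$$F_j(n) \le 2 + \sum_{t \ge 3} \frac{t}{(t-1)^3} \le 2 + \sum_{t \ge 3}\frac{1}{(t-1)(t-2)} = 3.$$

Fix $i > K$, and let $\Delta = \Delta_{i,K}$ and $\tau = 6\log(n)/\Delta^2$. Except with probability $n^{-3}$, we have $\mathbf U_{n,s}(i) - w_i \le 2c_{n,s} = \Delta\sqrt{\tau/s}$. The price satisfies $g_i(u) \le (u - w_i)\,\mathbb 1\{u - w_i \ge \Delta\}$ and $g_i(u) \le 1$. Therefore
$$\sum_{s=1}^n \mathbb E\big[g_i(\mathbf U_{n,s}(i))\big] \le n^{-2} + \sum_{1 \le s \le \tau} \Delta\sqrt{\tau/s} \le 1 + 2\Delta\tau = 1 + \frac{12}{\Delta}\log n.$$
Theorem 1 gives the claim, with additive term $3K + (L-K)$. ∎

### A.2. Proof of Theorem 3

Fix $i > K$, and drop it from $\Delta_{i,j}$, $r_{i,j}$, $\hat{\mathbf w}_s(i)$, and $\mathbf U_{n,s}(i)$. Let
$$\tau_j = \frac{h_n}{d(r_j, w_j)} = \frac{(1+\varepsilon)h_n}{d(w_i, w_j)}.$$
The function $x \mapsto d(w_i, w_i + x)$ is convex and vanishes at zero, so $\Delta_j\tau_j \le \Delta_K\tau_K$.

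Suppose that $g_i(\mathbf U_{n,s}) > 0$. Then this price equals $\Delta_j$ for some $j$ with $w_j \le \mathbf U_{n,s}$, and there are two cases.

- If $s \le \tau_j$, then $s\Delta_K \le s\Delta_j \le \Delta_K\tau_K$.
- If $s > \tau_j$, then $\hat{\mathbf w}_s > r_j$. Otherwise $s\,d(\hat{\mathbf w}_s, \mathbf U_{n,s}) \ge s\,d(r_j, w_j) > h_n$, against the definition of $\mathbf U_{n,s}$.

Thus
$$g_i(\mathbf U_{n,s}) \le \min\Big\{\Delta_1, \frac{\Delta_K\tau_K}{s}\Big\}\,\mathbb 1\{s \le \tau_K\} + \sum_{j \le K}\mathbb 1\{s > \tau_j,\ \hat{\mathbf w}_s > r_j\}.$$
The first term is nonincreasing in $s$, so its sum over $s \ge 1$ is at most
$$\int_0^{\tau_K} \min\Big\{\Delta_1, \frac{\Delta_K\tau_K}{x}\Big\}\,\mathrm dx = \Delta_K\tau_K\Big(1 + \log\frac{\Delta_1}{\Delta_K}\Big).$$
The other $K$ terms vanish if $w_i = 0$. Otherwise, by the Chernoff bound (Lemma 2) and $h_n \ge \log n$, the expected sum of each of them over $s$ is at most
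$$\sum_{s > \tau_j} e^{-s\,d(r_j, w_i)} \le C_2(\varepsilon)\,e^{-\tau_j d(r_j, w_i)} \le C_2(\varepsilon)\, n^{-\beta(\varepsilon)}.$$
Finally, $w_jF_j(n) \le 7\log\log n$ by Lemma 3, and Theorem 1 gives the claim. ∎

## B. Technical Lemmas

This appendix concerns a single item, with mean $\mu$ and sample averages $\hat{\mathbf w}_s$. Kveton et al. (2015) cite the corresponding facts from Garivier and Cappé (2011). We include proofs so that every constant can be checked.

**Lemma 2 (Chernoff bound).** *Let $0 < x < \mu < 1$ and $m \ge 1$. Then $P(\exists s \ge m : \hat{\mathbf w}_s \le x) \le e^{-m\,d(x,\mu)}$. If $0 < \mu < x < 1$, the same bound holds for $\hat{\mathbf w}_s \ge x$.*

*Proof.* The likelihood ratio
$$\mathbf M_s = \Big(\frac x\mu\Big)^{s\hat{\mathbf w}_s}\Big(\frac{1-x}{1-\mu}\Big)^{s(1-\hat{\mathbf w}_s)}$$
is a nonnegative martingale with mean one. On the event in question, it reaches $e^{m\,d(x,\mu)}$. By the inequality of Ville (1939), such a martingale reaches a level $\lambda$ with probability at most $1/\lambda$. ∎

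**Lemma 3.** *In CascadeKL-UCB, $w_jF_j(n) \le 7\log\log n$ for all $n \ge 3$.*

*Proof.* Let $\mu = w_j$. An underestimate at time $t$ requires some $s \le t$ with $\hat{\mathbf w}_s < \mu$ and $s\,d(\hat{\mathbf w}_s,\mu) > h_t$. This has probability zero if $\mu \in \{0,1\}$, so let $0 < \mu < 1$. Since $d(\cdot,\mu)$ is continuous and decreasing on $[0,\mu]$, Lemma 2 gives, for all $z > 0$,
$$P\big(\exists s \ge m : \hat{\mathbf w}_s < \mu,\ m\,d(\hat{\mathbf w}_s,\mu) > z\big) \le e^{-z}. \tag{1}$$

For $t \ge 5$, cover $[1,t]$ by $\lceil h_t\log t\rceil$ blocks of the form $[m, me^{1/h_t}]$. An underestimate with $s$ in such a block implies $m\,d(\hat{\mathbf w}_s,\mu) > h_te^{-1/h_t} \ge h_t - 1$. By (1) and $h_t \le (1 + 3/e)\log t$,
$$P(\mathbf U_t(j) < \mu) \le \frac{e\,(h_t\log t + 1)}{t\log^3 t} \le \frac{e + 3 + e/\log^2 5}{t\log t} \le \frac{7}{t\log t}.$$
For $n \ge 4$, these terms sum to at most $7\log\log n - 7\log\log 4$. By (1) and a union bound over $s$, the first four steps add at most $\sum_{t \le 4} te^{-h_t} < 2 < 7\log\log 4$. This proves the claim for $n \ge 4$.

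The horizon $n = 3$ is a direct check against $7\log\log 3 > 0.65$. Let $y = 1 - \mu$ and $\delta = e^{-h_3} < 0.252$. An underestimate needs a zero sample, so $F_j(3) \le y + 2y + 3y$, which suffices when $y \le 0.1$. When $y > 0.1$, we test the condition $e^{-s\,d(\hat{\mathbf w}_s,\mu)} < \delta$ for each possible average below $\mu$.

- The averages $1/2$ and $2/3$ fail it, because there $4\mu y > 0.36$ and $\frac{27}{4}\mu^2y > 0.54$, respectively.
- The average $1/3$ can occur only at $t = 3$ and needs $\frac{27}{4}\mu y^2 < \delta$. Its probability is then $3\mu y^2 < 0.112$.
- The average $0$ needs $y^s < \delta$. These events are nested in $s$, so they contribute at most $\min\{y,\delta\}$ per step.

Hence $\mu F_j(3) \le (1-y)(3\min\{y, 0.252\} + 0.112)$. The right-hand side is largest at $y = 0.252$, where it is below $0.65$. ∎
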